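# Time-dependent Wiener diffusion models mimic noise-independent trial-to-trial variability without raising the threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models of two-alternative decisions are usually extended in one of two ways: their parameters vary randomly between trials, or deterministically within a trial. These extensions are treated as rival explanations of the same data, and they have mostly been compared by fitting parametric examples.

We prove that the second extension contains the first. Consider a Wiener process with unit diffusion rate whose starting point, integrated drift and thresholds are random, continuous in time and independent of the accumulation noise. Its joint law of choice and decision time is generated by exactly one deterministic model with unit diffusion rate and semicontinuous boundaries. At no time does the threshold of that model exceed the largest threshold of the original, and for normal drift variability it is strictly lower at every positive time. We deduce that the closure of the laws of multistage models with a given threshold is convex, is not enlarged by such variability, and is described by one inequality at each time. Every positive table of binned response probabilities has a critical constant threshold. Below it no model with such variability fits the table, and above it a deterministic multistage model fits exactly. The multistage results allow any finite number of stages and drifts of any size.

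## 1. Introduction

A Wiener process between two absorbing thresholds is the standard account of speeded binary choice. With constant parameters and an unbiased start, it gives correct and incorrect responses the same decision time distribution, which data often contradict. One remedy is to let the process differ from trial to trial, through its drift and starting point (Ratcliff, 1978; Ratcliff and Rouder, 1998) or through random shifts of attention (Krajbich et al., 2010; Diederich and Oswald, 2014). Another is to let the drift or threshold change within a trial (Ratcliff, 1980; Ditterich, 2006). Much effort has gone into deciding between these remedies (Hawkins et al., 2015; Voskuilen et al., 2016).

Srivastava et al. (2017) developed the second one. They computed first passage time (FPT) properties of a *multistage model*, whose parameters are piecewise constant and identical on all trials, and they treated alternating drift and collapsing thresholds as separate applications. Their formulas lead from parameters to behavior. Here we ask about the reverse direction. Which behavior can the multistage model produce at a given threshold, and how much is lost by leaving out trial-to-trial variability?

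Our answer uses the *effective threshold* $\zeta_F(t)$ of a joint law $F$ of choice and decision time. This is the threshold of the unique deterministic model with unit diffusion rate that generates $F$. The central result is that mixing laws cannot raise it:
$$
\zeta_{\mathbb E F_\omega}(t)\le \operatorname*{ess\,sup}_\omega \zeta_{F_\omega}(t)\qquad\text{for every }t>0 .
$$
Thus any variability that is independent of the accumulation noise is exactly equivalent to deterministic time dependence with an equal or lower threshold. A lower threshold can in turn be imitated by a rapidly alternating drift. Together these facts show that $F$ is a limit of multistage laws with threshold $\zeta$ if and only if $\zeta_F\le\zeta$.

We construct the effective threshold in §3 by adapting known methods. The main results are in §4 and §5. In §6 we apply them to familiar models and describe an experiment that does separate drift variability from time dependence. Related work is discussed in §7, and longer derivations are in the appendices.

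## 2. Notation and terminology

Throughout, $W$ is a standard Wiener process and the diffusion rate is one. We consider decision times only. Equal laws remain equal when the same independent non-decision time is added to both.

### 2.1 Multistage models and variable models

A *threshold* is a continuous function $\zeta:[0,\infty)\to(0,\infty)$, possibly constant. A *multistage model with threshold $\zeta$* has evidence
$$
x(t)=M(t)+W(t),\qquad M(t)=\int_0^t\mu(s)\,ds, \tag{1}
$$
where $\mu$ is deterministic and piecewise constant with finitely many stages. The upper or lower response is made when $x(t)$ first reaches $+\zeta(t)$ or $-\zeta(t)$.

A *variable model with threshold at most $\zeta$* has evidence $x(t)=Y(t)+W(t)$ and thresholds $\pm Z(t)$. Here $(Y,Z)$ is any pair of continuous processes, independent of $W$, with $|Y(0)|<Z(0)$ and $0<Z\le\zeta$. This covers random starting points, drifts, stage times and thresholds, with arbitrary dependence among them. It also covers extra noise, which can be placed in $Y$. It does not cover leak or other feedback from $x$ to the drift.

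### 2.2 Laws and corridors

A *law* is a pair $F=(F^+,F^-)$ of continuous nondecreasing functions on $[0,\infty)$ with $F^\pm(0)=0$ and
$$S(t):=1-F^+(t)-F^-(t)>0\quad\text{for all }t.$$
We read $F^\pm(t)$ as the probability of an upper or lower response by time $t$. Every model of §2.1 has a law in this sense. Convergence of laws means pointwise convergence, which is then locally uniform.

It is convenient to move the drift into the boundaries. A *corridor* is a pair of functions $b^\pm:(0,\infty)\to[-\infty,\infty]$ such that $b^+$ and $-b^-$ are lower semicontinuous. Put
$$
\tau^\pm=\inf\{t>0:\pm W(t)\ge\pm b^\pm(t)\},\qquad \tau=\min(\tau^+,\tau^-).
$$
The corridor *generates* $F$ if $\mathbb P[\tau>t]=S(t)$ and $\mathbb P[\tau=\tau^\pm\le t]=F^\pm(t)$ for all $t$. In that case $\tau>0$ almost surely, and $b^-<b^+$ everywhere because $S>0$. Hence the two responses do not tie. Model (1) has the corridor $b^\pm=\pm\zeta-M$.

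The trials still undecided at time $t$ are called *survivors*. We describe them by
$$
v(t,x)=\mathbb P[\tau>t,\ W(t)\le x],\qquad u(t,x)=F^-(t)+v(t,x).
$$

## 3. The deterministic model equivalent to a law

### 3.1 Existence, uniqueness and regularity

**Theorem 1.** *Let $F$ be a law.*

(i) *Exactly one corridor generates $F$.*

(ii) *On the open set $\{(t,x):b^-(t)<x<b^+(t)\}$, the function $u$ is smooth and $0<\partial_xu\le(2\pi t)^{-1/2}$. In particular, $b^\pm(t)$ are the endpoints of the support of the survivors.*

(iii) *Suppose $F^\pm$ have densities $f^\pm$ that are positive and locally Lipschitz on $(0,\infty)$, with $tf^\pm(t)$ bounded near $0$. Then $b^\pm$ are finite and locally Lipschitz on $(0,\infty)$.*

The proof is in Appendix A. We define the effective threshold and, where it is finite, the effective integrated drift by
$$
\zeta_F=\tfrac12(b^+-b^-),\qquad M_F=-\tfrac12(b^++b^-).
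$$
When $\zeta_F$ is finite, the process $M_F+W$ with thresholds $\pm\zeta_F$ has law $F$. Under the hypothesis of (iii), it has an ordinary drift rate that is locally bounded on $(0,\infty)$.

### 3.2 A stagewise recursion

The corridor can be computed by alternately diffusing and truncating. Fix $t$, put $s_k=kt/n$, and let $\varphi$ be the centered normal density with variance $t/n$. Starting from $u_0=\mathbf 1_{[0,\infty)}$, define
$$
\tilde u_k=\varphi*u_{k-1},\qquad u_k=\operatorname{med}\big(F^-(s_k),\ \tilde u_k,\ 1-F^+(s_k)\big), \tag{2}
$$
where $\operatorname{med}$ is the middle of three values. The function $\tilde u_k$ is continuous and increases strictly from $F^-(s_{k-1})$ to $1-F^+(s_{k-1})$. We write $\beta_k^-<\beta_k^+$ for the points, possibly infinite, where it equals $F^-(s_k)$ and $1-F^+(s_k)$. Appendix A shows that
$$
u_n(x)\to u(t,x)\quad\text{for every }x\text{ as }n\to\infty. \tag{3}
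$$
In particular, $b^\pm(t)$ depend only on the restriction of $F$ to $[0,t]$.

## 4. Analysis of mixtures

Let $F_\omega$ be a random law, and let $\mathbb E$ denote the average over $\omega$. Then $\bar F=\mathbb EF_\omega$ is a law, with survival function $\bar S$. By (3), the associated quantities $v_\omega$ and $b^\pm_\omega$ are measurable in $\omega$. In this section we fix $t>0$ and usually omit it from the notation.

### 4.1 A comparison lemma

The idea is that the survivors of the deterministic model are less spread out than the pooled survivors of the mixture. To prove this by induction, we allow each component to be translated by its own amount before pooling, and we choose new translations at every stage.

**Lemma 1.** *Let $F$ be a law and $\lambda>0$. Suppose that*
$$
\bar S(t)\le\lambda S(t),\qquad \bar F^\pm(t)-\bar F^\pm(s)\le\lambda\big(F^\pm(t)-F^\pm(s)\big)\quad(0\le s\le t). \tag{4}
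$$
*Then for every $x\in\mathbb R$, every $d>0$ and every real random variable $\xi_\omega$,*
$$
\lambda v(x)>\mathbb E\,v_\omega(\xi_\omega)\quad\Longrightarrow\quad\lambda v(x+d)\ge\mathbb E\,v_\omega(\xi_\omega+d). \tag{5}
$$
*If $b_\omega^-$ is almost surely finite, then $b^-$ is finite and*
$$
\lambda v(b^-+d)\ge\mathbb E\,v_\omega(b_\omega^-+d)\qquad(d\ge0). \tag{6}
$$
*By reflection, the same holds for the survivor mass within distance $d$ of the upper boundaries.*

*Proof.* Put $c=\bar F^-(t)-\lambda F^-(t)$. Condition (4) gives
$$
c+\lambda F^-(s)\le\bar F^-(s),\qquad 1-\bar F^+(s)\le c+\lambda\big(1-F^+(s)\big)\qquad(s\le t). \tag{7}
$$
Run (2) for $F$ and for each $F_\omega$. For a real random variable $\xi$, set
$$
g_k^\xi(x)=c+\lambda u_k(x)-\mathbb E\,u_{\omega,k}(\xi_\omega+x),
$$
and define $\tilde g^\xi_k$ in the same way from $\tilde u_k$ and $\tilde u_{\omega,k}$. Call a function $g$ *ordered* if there are no $x<x'$ with $g(x)>0>g(x')$. We show by induction on $k\le n$ that $g_k^\xi$ is ordered for every $\xi$.

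*Start.* By (7), $c\le0$ and $c+\lambda\ge1$. So $g_0^\xi\le0$ on $(-\infty,0)$ and $g_0^\xi\ge0$ on $[0,\infty)$.

*Diffusion.* We have $\tilde g_k^\xi=\varphi*g$ with $g=g_{k-1}^\xi$. If $g$ has constant sign, there is nothing to prove. Otherwise there is a point $a$ with $g\le0$ to its left and $g\ge0$ to its right. The ratio $\varphi(x-y)/\varphi(x-a)$ increases in $x$ for $y>a$ and decreases in $x$ for $y<a$. Hence $(\varphi*g)(x)/\varphi(x-a)$ is nondecreasing, and $\tilde g_k^\xi$ is ordered.

*Truncation.* Suppose $g_k^\xi(x)>0>g_k^\xi(x+d)$ with $d>0$. By (7), $u_k(x)>F^-(s_k)$ and $u_k(x+d)<1-F^+(s_k)$. Therefore
$$
\tilde u_k(x)\ge u_k(x),\qquad \tilde u_k(x+d)\le u_k(x+d). \tag{8}
$$
Put $z_\omega=\xi_\omega+x$ and $y_\omega=\operatorname{med}(\beta_{\omega,k}^--d,\ z_\omega,\ \beta_{\omega,k}^+)$. Then
$$
\tilde u_{\omega,k}(y_\omega)\le u_{\omega,k}(z_\omega),\qquad \tilde u_{\omega,k}(y_\omega+d)\ge u_{\omega,k}(z_\omega+d). \tag{9}
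$$
To check this, drop the subscripts and consider three cases.

- If $z<\beta^--d$, then $\tilde u(y)\le\tilde u(y+d)=u(z)=u(z+d)$.
- If $z>\beta^+$, then $u(z)=u(z+d)=\tilde u(y)\le\tilde u(y+d)$.
- Otherwise $y=z$. Truncation cannot lower the value at $z\le\beta^+$ or raise it at $z+d\ge\beta^-$.

With $\xi'_\omega=y_\omega-x$, (8) and (9) give $\tilde g_k^{\xi'}(x)>0>\tilde g_k^{\xi'}(x+d)$. This contradicts the diffusion step and completes the induction.

Pointwise limits of ordered functions are ordered, so (3) and dominated convergence give (5).

Finally, take $\xi_\omega=b_\omega^-$, so that $\mathbb Ev_\omega(\xi_\omega)=0$. For all $x>b^-$ and $d>0$, (5) gives $\lambda v(x+d)\ge\mathbb Ev_\omega(b_\omega^-+d)>0$. Letting $x\downarrow b^-$ shows that $b^-$ is finite and proves (6). ∎

### 4.2 The effective threshold of a mixture

**Theorem 2.** *Let $F=\mathbb EF_\omega$ and $t>0$.*

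(i) *We have $\zeta_F(t)\le\operatorname{ess\,sup}_\omega\zeta_{F_\omega}(t)$. In particular, the law of any variable model with threshold at most $\zeta$ satisfies $\zeta_F\le\zeta$.*

(ii) *Suppose $\zeta_{F_\omega}(t)=\zeta_F(t)<\infty$ almost surely. Then the distribution of the evidence $M_{F_\omega}(t)+W(t)$, conditioned on no decision by time $t$, is the same for almost every $\omega$.*

*Proof.* (i) Condition (4) holds with $\lambda=1$. Let $w$ be twice the essential supremum, which we may assume finite. By (6),
$$v(b^-+w)\ge\mathbb ES_\omega(t)=S(t).$$
So $b^+\le b^-+w$ by Theorem 1(ii). For a variable model, condition on $(Y,Z)$. By uniqueness, the conditional law has effective threshold $Z$.

(ii) For $0\le d\le w$, put $h(d)=v(b^-+d)$ and $h_\omega(d)=v_\omega(b_\omega^-+d)$. Inequality (6) gives $h\ge\mathbb Eh_\omega$, and its reflection gives $h\le\mathbb Eh_\omega$. Thus $h=\mathbb Eh_\omega$.

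Fix an event $A$ and numbers $0<x<y<w$. The function $h_A=\mathbb E[h_\omega\mathbf 1_A]$ is differentiable on $(0,w)$, by Theorem 1(ii) and dominated convergence. For small $|\varepsilon|$, define $x_\varepsilon$ by
$$
h(x_\varepsilon)=\mathbb Eh_\omega(x+\varepsilon\mathbf 1_A)=h(x)+h_A(x+\varepsilon)-h_A(x).
$$
Apply (5) with $\xi_\omega=b_\omega^-+x+\varepsilon\mathbf 1_A$ at points decreasing to $b^-+x_\varepsilon$. This gives
$$
h(x_\varepsilon+y-x)\ge h(y)+h_A(y+\varepsilon)-h_A(y).
$$
The two sides agree at $\varepsilon=0$, and $\varepsilon$ may have either sign. Their derivatives at $0$ therefore agree:
$$h'(y)\,h_A'(x)=h'(x)\,h_A'(y).$$
Since $A$ is arbitrary, $h'(y)h_\omega'(x)=h'(x)h_\omega'(y)$ almost surely for all rational $x,y\in(0,w)$. Hence $h'_\omega$ is almost surely proportional to $h'$. ∎

At a nonrandom threshold, then, the effective threshold is strictly lower whenever the distribution of the surviving evidence depends on the trial's parameters.

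## 5. Analysis of the multistage model

We now hold the threshold fixed and let only the drift change between stages. A drift that alternates quickly presses the evidence toward each threshold in turn, and so acts like a narrower corridor. Theorem 2 shows that narrower corridors are all we need. The derivations are in Appendix B.

### 5.1 The laws available at a given threshold

**Theorem 3.** *For a threshold $\zeta$ and a law $F$, the following are equivalent.*

(i) *$F$ is a limit of laws of multistage models with threshold $\zeta$.*

(ii) *$F$ is a limit of laws of variable models with threshold at most $\zeta$.*

(iii) *$\zeta_F(t)\le\zeta(t)$ for all $t>0$.*

*The set of such laws is convex.*

When the drift is unrestricted, $\zeta_F$ is thus the sharp lower bound that behavior places on the threshold. Every threshold above it, whether constant, collapsing or expanding, fits the law arbitrarily well.

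### 5.2 Exact fits to binned data

Recorded times have finite resolution, and models are often fitted to a few bins. For such data the approximation can be made exact. Fix $0=t_0<t_1<\dots<t_m<t_{m+1}=\infty$ with $m\ge1$. A *table* is a collection of positive numbers $q_i^\pm$, $1\le i\le m+1$, with sum one. A model *has table $q$* if it makes response $\pm$ between $t_{i-1}$ and $t_i$ with probability $q_i^\pm$. Its stage times need not be the bin edges.

Let $\zeta^*(q)$ be the infimum of the constants $\zeta$ for which some variable model with threshold at most $\zeta$ has table $q$.

**Theorem 4.** *For every table $q$:*

(i) *$0<\zeta^*(q)<\infty$;*

(ii) *for every constant $\zeta>\zeta^*(q)$, some multistage model with threshold $\zeta$ has table $q$ exactly.*

The critical threshold is therefore the same with and without trial-to-trial variability. The model in (ii) has an unbiased start, constant noise, a constant threshold and finitely many stages. Finitely many stimulus conditions, each with its own drift, can be fitted with any common threshold above all their critical values.

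## 6. Examples

The propositions in this section are proved in Appendix C.

### 6.1 Variability in drift and starting point

Fix a constant threshold $\zeta$ and let $Y(t)=x_0+\mu t$. Suppose $\mu$ is normal with mean $\bar\mu$ and variance $\eta^2>0$, and $x_0$ is independent of $\mu$ and confined to a compact subset of $(-\zeta,\zeta)$. This includes the decision component of the model of Ratcliff and Rouder (1998). Let $F$ be its law.

**Proposition 1.**

(i) *$M_F$ and $\zeta_F$ are locally Lipschitz on $(0,\infty)$, and $\zeta_F(t)<\zeta$ for every $t>0$.*

(ii) *For any bins, the table of this model is exactly that of a multistage model with the same threshold $\zeta$.*

(iii) *If $x_0=0$, then as $t\downarrow0$,*
$$
M_F(t)=\bar\mu t+o(t),\qquad \zeta_F(t)=\zeta-\tfrac12\eta^2\zeta t+o(t). \tag{10}
$$

Suppose, then, that a deterministic model with free drift and free threshold is fitted to unlimited data from the process in (iii). The fit will be perfect and will show an initial collapse at rate $\eta^2\zeta/2$, although the true threshold never moves.

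### 6.2 Randomly alternating drift

Suppose the drift switches at random fixation times that are independent of the noise, as in Krajbich et al. (2010). By Theorem 2, the law pooled over fixation sequences is exactly that of a deterministic model whose threshold is no higher.

If only decision times are recorded, the drift can be removed entirely. Average the law of any variable model with its mirror image. The result has $F^+=F^-$, so by uniqueness its corridor is symmetric. Hence *the decision time distribution of every variable model with threshold at most $\zeta$ is exactly that of a driftless Wiener process between symmetric boundaries lying within $\pm\zeta$.*

### 6.3 Two speed–accuracy conditions

The preceding mimicry concerns one threshold setting. It fails if the threshold is manipulated and the drift is assumed to be unaffected.

**Proposition 2.** *Let $F_1,F_2$ be the laws of the model in §6.1 at thresholds $\zeta_1\ne\zeta_2$, with $x_0=0$ and common $\bar\mu$ and $\eta>0$. Consider pairs of multistage models that share one drift and have arbitrary constant thresholds. No sequence of such pairs has laws converging to $(F_1,F_2)$.*

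## 7. Discussion

Three lines of earlier work bear on these results. The first computes FPT distributions of given time-dependent models (Ratcliff, 1980; Smith, 2000; Diederich and Oswald, 2014; Srivastava et al., 2017; Liu et al., 2025). Theorem 3 describes, up to closure, the range of that computation at a fixed threshold and diffusion rate. Fudenberg et al. (2020) characterized the laws with constant drift and arbitrary symmetric thresholds. Their argument reads the threshold from the log odds of the responses, a relation that is lost when the drift varies.

The second concerns mimicry and falsifiability. Jones and Dzhafarov (2014) showed that diffusion models with unrestricted variability can match any data if the diffusion noise may be negligible. Smith et al. (2014) objected that such models are essentially deterministic growth models. This exchange leads to the question of what remains testable when the noise is bounded below relative to the threshold (see Jones, preprint). Theorems 3 and 4 answer it when the drift may depend on time: the restriction that remains is $\zeta_F\le\zeta$. For normal drift variability there is also the classical representation of $W(t)+(\mu-\bar\mu)t$, in law, as $(1+\eta^2t)\,W\big(t/(1+\eta^2t)\big)$. That representation alters the diffusion rate and is special to the Gaussian case.

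The third is the inverse first passage problem. Anulova (1980) constructed symmetric boundaries by discretization. Chen et al. (2011) and Ekström and Janson (2016) proved uniqueness results, and Chen et al. (2022) studied regularity of a single boundary. Mercer (2025) treated an asymmetric two-sided case arising from a particle system. Our proof of Theorem 1(i) follows Anulova's construction and a uniqueness argument in the style of Loynes (1970); see also Beiglböck et al. (2018). We claim no new method there. Single-crossing comparisons of two solutions are also classical, as the stretching order (Bramson, 1983) and the dispersive order (Lewis and Thompson, 1981). To our knowledge, the comparison with all realignments of a mixture in Lemma 1 is new, as are Theorems 2–4.

Two limitations should be kept in mind. First, the diffusion rate is fixed and the variability must be independent of the noise. Second, Theorems 3 and 4 may require many stages and large drifts, and we have not determined how well a bounded drift can do. The exact equivalence in Theorem 2 does not use this alternating construction.

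In practice, a positive table from one threshold condition cannot by itself establish either trial-to-trial variability or a collapsing threshold. Such a conclusion needs restrictions on the drift or threshold, or a richer design such as that of §6.3.

## Bibliography

Anulova, S. V., 1980. On Markov stopping times with a given distribution for a Wiener process. *Theory of Probability and its Applications* 25, 362–366.

Beiglböck, M., Eder, M., Elgert, C., Schmock, U., 2018. Geometry of distribution-constrained optimal stopping problems. *Probability Theory and Related Fields* 172, 71–101.

Bramson, M., 1983. Convergence of solutions of the Kolmogorov equation to travelling waves. *Memoirs of the American Mathematical Society* 44 (285).

Chen, X., Chadam, J., Saunders, D., 2022. Higher-order regularity of the free boundary in the inverse first-passage problem. *SIAM Journal on Mathematical Analysis* 54. arXiv:2112.10918.

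Chen, X., Cheng, L., Chadam, J., Saunders, D., 2011. Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. *Annals of Applied Probability* 21, 1663–1693.

Dal Maso, G., 1993. *An Introduction to Γ-Convergence.* Birkhäuser.

Diederich, A., Oswald, P., 2014. Sequential sampling model for multiattribute choice alternatives with random attention time and processing order. *Frontiers in Human Neuroscience* 8, 697.

Ditterich, J., 2006. Evidence for time-variant decision making. *European Journal of Neuroscience* 24, 3628–3641.

Ekström, E., Janson, S., 2016. The inverse first-passage problem and optimal stopping. *Annals of Applied Probability* 26, 3154–3177.

Fudenberg, D., Newey, W., Strack, P., Strzalecki, T., 2020. Testing the drift-diffusion model. *PNAS* 117, 33141–33148.

Hawkins, G. E., Forstmann, B. U., Wagenmakers, E.-J., Ratcliff, R., Brown, S. D., 2015. Revisiting the evidence for collapsing boundaries and urgency signals in perceptual decision-making. *Journal of Neuroscience* 35, 2476–2484.

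Jones, M. Flexibility of evidence-accumulation models under practical constraints. Preprint.

Jones, M., Dzhafarov, E. N., 2014. Unfalsifiability and mutual translatability of major modeling schemes for choice reaction time. *Psychological Review* 121, 1–32.

Krajbich, I., Armel, C., Rangel, A., 2010. Visual fixations and the computation and comparison of value in simple choice. *Nature Neuroscience* 13, 1292–1298.

Lewis, T., Thompson, J. W., 1981. Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability* 18, 76–90.

Liu, S., Fengler, A., Frank, M. J., Harrison, M. T., 2025. Efficient inference in first passage time models. arXiv:2503.18381.

Loynes, R. M., 1970. Stopping times on Brownian motion: some properties of Root's construction. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 16, 211–218.

Mercer, J., 2025. Two-sided free boundary problems arising from branching-selection particle systems. arXiv:2510.12701.

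Ratcliff, R., 1978. A theory of memory retrieval. *Psychological Review* 85, 59–108.

Ratcliff, R., 1980. A note on modeling accumulation of information when the rate of accumulation changes over time. *Journal of Mathematical Psychology* 21, 178–184.

Ratcliff, R., Rouder, J. N., 1998. Modeling response times for two-choice decisions. *Psychological Science* 9, 347–356.

Smith, P. L., 2000. Stochastic dynamic models of response time and accuracy: a foundational primer. *Journal of Mathematical Psychology* 44, 408–463.

Smith, P. L., Ratcliff, R., McKoon, G., 2014. The diffusion model is not a deterministic growth model: comment on Jones and Dzhafarov (2014). *Psychological Review* 121, 679–688.

Srivastava, V., Feng, S. F., Cohen, J. D., Leonard, N. E., Shenhav, A., 2017. A martingale analysis of first passage times of time-dependent Wiener diffusion models. *Journal of Mathematical Psychology* 77, 94–110. arXiv:1508.03373.

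Voskuilen, C., Ratcliff, R., Smith, P. L., 2016. Comparing fixed and collapsing boundary versions of the diffusion model. *Journal of Mathematical Psychology* 73, 59–79.

## Appendix A. Derivation of the results in §3

### A.1 Convergence of corridors

We write $b_n\to b$ if the following holds for $b^+$, and likewise for $-b^-$. For each $t>0$, every sequence $r_n\to t$ has $\liminf b_n^+(r_n)\ge b^+(t)$, and some sequence $r_n\to t$ has $b_n^+(r_n)\to b^+(t)$. This is Γ-convergence. On a second countable space, every sequence of extended real functions has a Γ-convergent subsequence, and the limit is lower semicontinuous (Dal Maso, 1993, Theorem 8.5 and Proposition 6.8). So every sequence of corridors has a convergent subsequence.

**Lemma 2.** *Suppose $b_n\to b$ and $\lim_{s\downarrow0}\limsup_n\mathbb P[\tau_n\le s]=0$. Then $\tau_n^\pm\to\tau^\pm$ in probability, as random variables in $[0,\infty]$.*

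*Proof.* For $0<s<t$, the variable $\max_{[s,t]}(W-b^+)$ is $W(s)$ plus an independent extended real variable. It is therefore almost surely nonzero, simultaneously for all rational $s,t$. So if $\tau^+<t$ with $t$ rational, then $W(r)>b^+(r)$ for some $0<r\le t$. Choosing $r_n\to r$ with $b_n^+(r_n)\to b^+(r)$ gives $\limsup\tau_n^+\le t$. Thus $\limsup\tau_n^+\le\tau^+$ almost surely.

Conversely, suppose $\tau^+>t$ and fix $s\in(0,t)$. Then $W<b_n^+$ on $[s,t]$ for all large $n$, since otherwise compactness would give $r\in[s,t]$ with $W(r)\ge b^+(r)$. Hence
$$\limsup_n\mathbb P[\tau_n^+\le t<\tau^+]\le\limsup_n\mathbb P[\tau_n\le s],$$
which tends to zero with $s$. The lower boundary is treated in the same way. ∎

### A.2 Existence

Suppose corridors $b_n$ satisfy
$$
\mathbb P[\tau_n>t]\to S(t),\qquad \mathbb P[\tau_n=\tau_n^\pm\le t]\to F^\pm(t)\qquad\text{for all }t. \tag{11}
$$
Let $b$ be a subsequential limit. By Lemma 2, its exit time has survival function $S$. That exit time is therefore positive and has no finite atoms, and $b^-<b^+$, so there are no ties. The response probabilities then pass to the limit, and $b$ generates $F$. Along the same subsequence, $\mathbb P[\tau_n>t,\ W(t)\le x]\to v(t,x)$.

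Now run (2) for all $k\ge1$. Let $b_n^\pm(s_k)=\beta_k^\pm$, and let $b_n^\pm=\pm\infty$ elsewhere. Induction and the Markov property give
$$
\mathbb P[\tau_n=\tau_n^\pm\le s_k]=F^\pm(s_k),\qquad u_k(x)=F^-(s_k)+\mathbb P[\tau_n>s_k,\ W(s_k)\le x].
$$
So (11) holds, and a generating corridor exists.

### A.3 The survivors

We prove Theorem 1(ii) for any generating corridor. The survivors have density at most $(2\pi t)^{-1/2}$, because $W(t)$ does.

Let $I\subset(b^-(t),b^+(t))$ be a compact interval, enlarged if necessary so that its interior carries survivors. By semicontinuity, the corridor contains a closed rectangle $R=[t-\delta,t+\delta]\times I'$ with $I$ in the interior of $I'$. For small $\delta$, we have $\mathbb P[\tau>t-\delta,\ W(t-\delta)\in I]>0$. The transition density of a Wiener process killed outside $I'$ is bounded below on $I\times I$. Hence the survivor density at time $t$ is bounded below on $I$.

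Let $\psi$ be smooth and supported in the interior of $I'$, and put $\Psi(y)=\int_y^\infty\psi$. During the time interval of $R$, lower exits occur below $I'$ and upper exits above it. Itô's formula for $\Psi(W)$ stopped at $\tau$ therefore gives
$$\frac{d}{ds}\int u(s,x)\psi(x)\,dx=\frac12\int u(s,x)\psi''(x)\,dx.$$
The function $u$ is continuous, since $\tau$ and $W(s)$ have no finite atoms. It is thus a continuous weak solution of the heat equation inside $R$, and so it is smooth there.

### A.4 Uniqueness

Let $b$ and $b'$ both generate $F$, with exit times and responses $(\tau,C)$ and $(\tau',C')$ for the same $W$. Fix $t$ and set
$$
\Gamma=\{(s,\pm):0<s\le t,\ \pm b'^{\pm}(s)<\pm b^\pm(s)\}.
$$
The events $A=\{(\tau,C)\in\Gamma\}$ and $A'=\{(\tau',C')\in\Gamma\}$ have equal probability.

If $\tau'<\tau$ and $\tau'\le t$, then $W(\tau')$ has reached a boundary of $b'$ while lying strictly inside $b$. So $A'$ occurs. If $A$ occurs, then either $\tau'<\tau$ or $(\tau',C')=(\tau,C)$, and again $A'$ occurs. Thus $A'$ contains the disjoint events $A$ and $\{\tau'\le t<\tau\}$, and the latter has probability zero.

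Varying $t$ and exchanging the corridors gives $\tau=\tau'$ almost surely. The survivors then coincide, so $b=b'$ by A.3.

Together with A.2, this proves (3). It also gives the following fact, which we use below:
$$
\text{if laws }F_n\to F\text{, then a subsequence of their corridors converges to that of }F. \tag{12}
$$

### A.5 Lipschitz regularity

Lemma 1 relies only on A.1–A.4, so we may use it here. Assume the hypothesis of Theorem 1(iii). The law of the constant corridor $(-1,1)$ has bounded densities. Taking it as $\bar F$, condition (4) holds for large $\lambda$, so $b^\pm(t)$ are finite.

Let $t,t'$ be near a fixed $t_*>0$, and put $\rho=t'/t$. By Brownian scaling, the law $\tilde F(s)=F(\rho s)$ has
$$\tilde b^\pm(t)=\rho^{-1/2}b^\pm(t'),\qquad \tilde v(t,x)=v(t',\rho^{1/2}x).$$
Condition (4) holds between $F$ and $\tilde F$, in both directions, with $\lambda=1+O(|t-t'|)$. For the survival probabilities this is immediate. For $s\ge t/2$, it follows from $\rho f^\pm(\rho r)/f^\pm(r)=1+O(|\rho-1|)$ on $[t/2,t]$. For $s<t/2$, the increments $F^\pm(t)-F^\pm(s)$ are bounded below, while the bound on $rf^\pm(r)$ gives $|\tilde F^\pm-F^\pm|=O(|\log\rho|)$ on $[0,t]$. By (6), uniformly in $d\ge0$,
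$$
v\big(t',\,b^-(t')+\rho^{1/2}d\big)=v\big(t,\,b^-(t)+d\big)+O(|t-t'|).
$$

Choose $x_*\in(b^-(t_*),b^+(t_*))$ and take $d=x_*-b^-(t)$. Near $(t_*,x_*)$, the function $v$ is Lipschitz and $\partial_xv$ is bounded below. Since $v$ is monotone in $x$, it follows that
$$
b^-(t')+\rho^{1/2}\big(x_*-b^-(t)\big)=x_*+O(|t-t'|).
$$
Taking $t=t_*$ shows that $b^-$ is bounded near $t_*$. The same equation then shows that it is Lipschitz there. Reflection gives the result for $b^+$. ∎

## Appendix B. Derivation of the results in §5

### B.1 Alternating drift

**Lemma 3.** *Let $\zeta$ be a threshold with $\zeta_F\le\zeta$ on $(0,T]$. Then there are multistage models with threshold $\zeta$ whose laws converge to $F$ on $[0,T)$.*

*Proof.* Let $b$ generate $F$, and fix $\varepsilon\in(0,T)$. Define a corridor $\hat b$ equal to $b$ on $(\varepsilon,T)$ and to $\pm\zeta$ outside $[\varepsilon,T]$. At $\varepsilon$ and $T$, put $\hat b^+=\min(b^+,\zeta)$ and $\hat b^-=\max(b^-,-\zeta)$. If $\tau>\varepsilon$ and $|W|<\zeta$ on $[0,\varepsilon]$, then $\min(\hat\tau^\pm,T)=\min(\tau^\pm,T)$. The probability of this event tends to one as $\varepsilon\downarrow0$. By a diagonal argument, it suffices to approximate $\hat\tau^\pm$ in probability.

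The functions $\hat b^\pm$ are finite and semicontinuous. So there are continuous functions $a_k^+\uparrow\hat b^+$ and $a_k^-\downarrow\hat b^-$. Using a cutoff, we may take $a_k^\pm=\pm\zeta$ outside $J=[\varepsilon/2,T+1]$. Put
$$
L_k=-\zeta-a_k^-,\qquad H_k=\zeta-a_k^+.
$$
Both vanish outside $J$, and $L_k\le H_k$ because $\hat b^+-\hat b^-\le2\zeta$.

Divide $J$ into finitely many stages of length at most $1/k$, on each of which $L_k$ and $H_k$ vary by at most $1/k$. Let $M_k$ equal $H_k$ and $L_k$ alternately at the stage endpoints, be linear within stages, and vanish outside $J$. This defines a multistage model with corridor $b_k^\pm=\pm\zeta-M_k$.

We have $M_k\le H_k+1/k$, so $b_k^+\ge a_j^+-1/k$ for $k\ge j$. Hence $\liminf b_k^+(r_k)\ge\hat b^+(t)$ whenever $r_k\to t$. For $t\in J$, let $r_k$ be the endpoint of its stage at which $M_k=H_k$. Then
$$b_k^+(r_k)\le\zeta(r_k)-\zeta(t)+a_k^+(t)+1/k,$$
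so $b_k^+(r_k)\to\hat b^+(t)$. For $t\notin J$, take $r_k=t$. The lower boundary is symmetric, so $b_k\to\hat b$. Since $M_k=0$ on $[0,\varepsilon/2]$, Lemma 2 applies. ∎

*Proof of Theorem 3.* Clearly (i) implies (ii). Suppose laws $F_n$ of variable models with threshold at most $\zeta$ converge to $F$. Theorem 2 gives $\zeta_{F_n}\le\zeta$. Along the subsequence in (12), we have $b^+(t)\le\liminf b_n^+(t)$ and $b^-(t)\ge\limsup b_n^-(t)$, which gives (iii). Lemma 3 with $T\to\infty$ and a diagonal argument show that (iii) implies (i). Convexity follows from (iii) and Theorem 2. ∎

### B.2 Exact tables

In this subsection $\zeta$ is constant. A *cell* is a pair $c=(i,\pm)$ with $i\le m$.

**Lemma 4.** *Suppose a multistage model with threshold $\zeta$ gives every cell $c$ a probability $p_c<q_c$. Then some multistage model with threshold $\zeta$ has table $q$.*

*Proof.* Let the given model have integrated drift $M_0$ and decision time $\tau_0$. For each cell $c=(i,\pm)$, choose a triangular function $\Lambda_c$ of height $\pm1$ supported inside bin $i$. Make the supports disjoint, and so short that their union $U$ has $\mathbb P[\tau_0\in U]<\min_c(q_c-p_c)$. For $a\in[0,H]^{2m}$, put
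$$M_a=M_0+\sum_ca_c\Lambda_c.$$
Let $\Phi_c(a)$ be the probability of cell $c$ under $M_a$, minus $q_c$. By Lemma 2, $\Phi$ is continuous.

If $a_c=0$, then $\Phi_c(a)<0$. To see this for $c=(i,+)$, note that $M_a\le M_0$ on bin $i$. A path that exits in cell $c$ under $M_a$, at time $\tau$, therefore has $\tau_0\le\tau$. If $\tau_0\notin U$, the two evidence paths agree at $\tau_0$, so they exit at the same time and on the same side. Thus the cell has probability at most $p_c+\mathbb P[\tau_0\in U]<q_c$. Lower cells are symmetric.

If some $a_c=H$, survival past the peak of $\Lambda_c$ requires $|W|\ge H-\zeta-\max_{[0,t_m]}|M_0|$ at that time. Choose $H$ so large that this has probability less than $q_{m+1}^++q_{m+1}^-$.

By Brouwer's theorem, the map $a\mapsto\big(\operatorname{med}(0,\,a_c-\Phi_c(a),\,H)\big)_c$ has a fixed point. There, $\Phi_c>0$ would force $a_c=0$, which is impossible. So every $\Phi_c\le0$, and $\mathbb P[\tau>t_m]\ge q_{m+1}^++q_{m+1}^-$. Hence no $a_c$ equals $H$. Since $\Phi_c<0$ would force $a_c=H$, we conclude that $\Phi=0$.

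Finally, replace the drift after $t_m$ by a constant. As that constant runs over $\mathbb R$, the probability of a later upper response varies continuously between $0$ and $q_{m+1}^++q_{m+1}^-$. Some value gives $q_{m+1}^+$. ∎

**Lemma 5.** *Let $F$ be a law that gives each cell probability $q_c$ and has $\zeta_F\le\zeta$. Put $T=t_m+1$. Suppose that*
$$\sup_{r<t\le T}\zeta_F(t)<\zeta$$
*for some $r\ge0$ with $F^\pm(r)<F^\pm(t_1)$. Then some multistage model with threshold $\zeta$ has table $q$.*

*Proof.* Choose an integer $N$ with $(1+1/N)\sup_{(r,T]}\zeta_F\le\zeta$. For $\varepsilon\in(0,1)$, define the law
$$
G^\pm=F^\pm-\varepsilon\max\big(F^\pm-F^\pm(r),\,0\big).
$$
It gives each cell probability less than $q_c$. It also has $S_F\le S_G\le S_F+\varepsilon$, and $\zeta_G=\zeta_F$ on $(0,r]$.

Fix $t\in(r,T]$ and put $w=2\zeta_F(t)$. Divide the corridor of $F$ at time $t$ into $N$ equal parts. One part, say $[y,y+w/N]$, carries survivor mass at least $S_F(t)/N$. Put
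$$d_1=y+w/N-b_F^-(t),\qquad d_2=b_F^+(t)-y.$$
Apply (6) and its reflection to $G$, with $F$ as the nonrandom mixture and $\lambda=1/(1-\varepsilon)$. The survivor masses of $G$ within $d_1$ of its lower boundary and within $d_2$ of its upper boundary then sum to at least
$$(1-\varepsilon)(1+1/N)S_F(t).$$
For small $\varepsilon$ this exceeds $S_G(t)$, uniformly in $t\le T$, because $S_F(T)>0$. The two regions must therefore overlap, and
$$2\zeta_G(t)\le d_1+d_2=(1+1/N)w\le2\zeta.$$
Lemma 3 applied to $G$ now gives a model satisfying the hypothesis of Lemma 4. ∎

*Proof of Theorem 4.* For large $\zeta$, the driftless model satisfies the hypothesis of Lemma 4, so $\zeta^*(q)<\infty$. Every variable model with threshold at most $\zeta$ has $S(t_1)\le2\zeta/\sqrt{2\pi t_1}$, so $\zeta^*(q)>0$. If $\zeta>\zeta^*(q)$, some variable model with threshold at most $\zeta'<\zeta$ has table $q$. Its law has $\zeta_F\le\zeta'$ by Theorem 2, and Lemma 5 applies with $r=0$. ∎

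## Appendix C. Derivation of the results in §6

*Proof of Proposition 1.* Let $f_0^\pm(t;x_0)$ and $p_0(t;x_0,x)$ be the FPT densities and survivor density of the driftless model started at $x_0$. Girsanov's formula gives
$$
f^\pm(t)=\mathbb E\big[e^{\mu(\pm\zeta-x_0)-\mu^2t/2}f_0^\pm(t;x_0)\big]. \tag{13}
$$

(i) The densities (13) are positive, bounded and continuously differentiable on $(0,\infty)$, so Theorem 1(iii) applies. Given $(\mu,x_0)$, the surviving evidence has density proportional to $e^{\mu x}p_0(t;x_0,x)$. For fixed $x_0$, different values of $\mu$ give different distributions. Theorem 2 therefore gives $\zeta_F(t)<\zeta$.

(ii) By (i) and continuity, Lemma 5 applies with $r=t_1/2$.

(iii) We first note a monotonicity property. In terms of $v_k=u_k-F^-(s_k)$, recursion (2) reads
$$
v_k=\operatorname{med}\big(0,\ \varphi*v_{k-1}-F^-(s_k)+F^-(s_{k-1}),\ S(s_k)\big).
$$
Increasing both densities on $(0,t]$ therefore decreases $v(t,\cdot)$, and so cannot lower $b^-(t)$. By reflection, it cannot raise $b^+(t)$.

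Consider a continuous corridor that equals $\pm(\zeta-c^\pm t)$ near $t=0$ and is constant afterward. As $t\downarrow0$, its densities are
$$
\frac{\zeta}{\sqrt{2\pi t^3}}\,e^{-\zeta^2/2t}\,e^{c^\pm\zeta}\,(1+o(1)).
$$
This follows from the inverse Gaussian density for a single line. Paths that meet the other line first must then travel a distance $2\zeta-O(t)$, and their contribution is exponentially smaller.

By (13), $f^\pm$ have the same asymptotic form with $c^\pm=\pm\bar\mu+\eta^2\zeta/2$. For any $\varepsilon>0$ and all small $t$, they therefore lie between the densities for slopes $c^\pm-\varepsilon$ and $c^\pm+\varepsilon$. Monotonicity gives $b^\pm(t)=\pm(\zeta-c^\pm t)+o(t)$, which is (10). ∎

*Proof of Proposition 2.* Suppose such a sequence exists. The corridors of the $n$-th pair satisfy $b_{2,n}^\pm=b_{1,n}^\pm\pm D_n$, where $D_n$ is the difference of the two thresholds. By (12), both corridors converge along a common subsequence, and we may assume $D_n\to D\in[-\infty,\infty]$. Both limiting corridors are finite, so $D$ is finite and $\zeta_{F_2}-\zeta_{F_1}\equiv D$. But (10) gives
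$$
\zeta_{F_2}(t)-\zeta_{F_1}(t)=(\zeta_2-\zeta_1)\big(1-\tfrac12\eta^2t\big)+o(t),
$$
which is not constant. ∎
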